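# The Cost of Accuracy in Minimizing a Sum of Truncated Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $n$ truncated convex functions of two variables can be minimized with polynomially many convex subproblems if the truncation boundaries cross a bounded number of times. We ask what the problem costs without this assumption. In any fixed dimension $d$, we show that accuracy $\epsilon$ can be reached at cost $\epsilon^{-(d-1)/2}$, up to factors polynomial in $n$ and $\log(1/\epsilon)$. For smooth functions the cost drops to $\epsilon^{-(d-1)/4}$. Both exponents are optimal, even for randomized algorithms and for sums of only $O(\log^2(1/\epsilon))$ terms. For piecewise linear functions given by short formulas, the problem is NP-hard already in the plane, and the exponent $(d-1)/2$ cannot be lowered under the strong exponential time hypothesis.

## 1 Introduction

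Truncating a loss limits the influence of any one observation, and it is a common device in robust regression, signal restoration and geometric estimation. The resulting problems are non-convex. They are usually treated by local methods or mixed-integer programming (Barratt et al., 2020; Van Dessel and Glineur, 2025), or by branch and bound (Huang et al., 2026). The known NP-hardness proofs let the number of parameters grow (Alexeev and Ward, 2010; Liu and Jiang, 2019; Barratt et al., 2020).

Here the number of parameters is fixed, and we minimize
$$F(z)=\sum_{i=1}^n\min\{f_i(z),\lambda_i\},\qquad z\in B=[0,1]^d,\tag{1}$$
for convex $f_i:\mathbb R^d\to\mathbb R$ and constants $\lambda_i$. Liu and Jiang (2019) solve one convex problem for each region cut out by the truncation boundaries $\{f_i=\lambda_i\}$. In the plane, this gives $O(kn^2)$ problems when the boundaries are *$k$-intersecting*, meaning that any two meet at most $k$ times. Convexity alone puts no bound on $k$. How much, then, do convexity and low dimension buy by themselves?

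Several approximate methods are available. For Lipschitz functions, a grid has order $\epsilon^{-d}$ points. One coordinate can be left to a one-dimensional global solver, as in Huang et al. (2026), which leaves $\epsilon^{-(d-1)}$ grid lines. Polyhedral approximation of the graphs uses order $\epsilon^{-d/2}$ pieces (Dudley, 1974). The approximation scheme of Vigneron (2010) requires algebraic functions of constant description complexity. We know of no earlier matching bounds for (1).

We show that the optimal exponent is $(d-1)/(2p)$, where $p=1$ for general convex functions, $p=2$ for smooth ones, and intermediate $p$ corresponds to Hölder gradients. For the upper bound, we discard thin regions and approximate all the boundaries together as one convex body. For the lower bound, we use a few truncated terms to build a nearly level valley along a paraboloid. The minimizer can then be hidden anywhere in this valley.

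Section 2 gives two applications. Section 3 presents the algorithm and the lower bounds, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Applications

### 2.1 Detecting outlying subjects

Suppose that subject $i$ contributes binary responses $y_{ij}$ with covariates $x_{ij}\in\mathbb R^d$, and may be discarded as a whole at cost $\lambda_i$. Logistic regression then leads to (1) with
$$f_i(z)=\sum_j\left\{\log(1+e^{x_{ij}^Tz})-y_{ij}x_{ij}^Tz\right\}.$$
The Hessians have norm at most $\Gamma=\max_i\sum_j\|x_{ij}\|^2/4$. After dividing by $\Gamma$, Proposition 3.4 applies with $p=2$. For an intercept and one slope, the cost grows as $(\Gamma/\epsilon)^{1/4}$ up to logarithms, however often the likelihood contours cross.

### 2.2 Placement with graded coverage

Let clients $q_i\in B$ have weights $w_i>0$ with $\max_iw_i=1$. Let $\|\cdot\|_i$ be norms with $\|\cdot\|_i\le\Lambda\|\cdot\|$. A facility at $z$ provides coverage $\sum_iw_i(1-\|z-q_i\|_i)_+$, where $t_+=\max\{t,0\}$. Maximizing it is problem (1) with $f_i=w_i\|z-q_i\|_i$ and $\lambda_i=w_i$. The best coverage is at least one, so Proposition 3.4 gives a $(1-\epsilon)$-approximation with exponent $(d-1)/2$. Thin shapes are inexpensive, since $\Lambda$ enters only through its logarithm.

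## 3 Methods

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $d$ and $p$. An *$\epsilon$-minimizer* is a point $z\in B$ with $F(z)\le\min_BF+\epsilon$, where $0<\epsilon\le1/2$. An *oracle call* at $z\in B$ returns the value and a subgradient of every $f_i$. The levels $\lambda_i$ are known. Arithmetic is on real numbers, except in Section 3.5.

**Definition 3.1.** For $\Lambda\ge1$ and $1\le p\le2$, the class $\mathcal F_p(n,\Lambda)$ consists of the problems (1) in which all subgradients on $B$ have norm at most $\Lambda$, and every $f_i$ satisfies the following condition.

- If $p=1$, its *depth* $\lambda_i-\min_Bf_i$ is at most one.
- If $p>1$, it is differentiable and $\|\nabla f_i(z)-\nabla f_i(z')\|\le\|z-z'\|^{p-1}$ on $B$.

For $p=1$ the condition only fixes the unit in which $\epsilon$ is measured. For $p>1$ the sum $F$ is still nonsmooth in general. No strong convexity is assumed.

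A *separation oracle* for a closed convex set either confirms that a point belongs to the set or returns a separating halfspace. If a closed convex set $C_i$ contains the unit ball, its *gauge* is $g_i(z)=\inf\{s>0:z/s\in C_i\}$. The gauge is convex, positively homogeneous and 1-Lipschitz, and $C_i=\{g_i\le1\}$.

### 3.2 The general algorithm

After subtracting constants, we may take $\lambda_i=0$. Then $F\le\sum_{i\in I}f_i$ for every index set $I$. As Liu and Jiang (2019) observed, it therefore suffices to minimize such sums over a suitable list of index sets, without region constraints. Our task is to make the list short.

Approximating each boundary separately leaves $n$ polytopes whose facets must still be overlaid. Instead, we apply the net construction of Dudley (1974) and Bronshtein and Ivanov (1975) to the average of the gauges. This amounts to approximating a Minkowski sum of polar bodies; see Arya et al. (2018) for related approximations.

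**Proposition 3.2.** *Let $C_1,\dots,C_n$ be closed convex sets that contain the unit ball and have separation oracles. Let $0<\theta<1$. One can compute $O((n/\theta)^{(d-1)/2}\log(2n/\theta))$ tuples of vectors $(a_1,\dots,a_n)$ such that, for every $z$, one tuple satisfies*
$$0\le g_i(z)-a_i^Tz\le\theta\|z\|\qquad\text{for all }i.$$
*Each tuple costs $O(n\log(2n/\theta))$ separation calls and operations.*

The truncation regions need not have a common point, but those active at the minimizer do. By the quantitative Helly theorem, at most $2d$ of them determine the volume of their intersection up to a constant factor. Trying all such choices gives the following list.

**Proposition 3.3.** *Let $C_1,\dots,C_n\subset B$ be closed convex sets with separation oracles, and let $0<\theta,v<1$. One can compute a list $\mathcal I$ of at most*
$$N_0=O\big(n^{3d}(n/\theta)^{(d-1)/2}\log(2n/\theta)\big)$$
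*index sets, using $O(nN_0\log(2n/(\theta v)))$ separation calls and operations, with the following property. Whenever $D=B\cap\bigcap_{i\in I_0}C_i$ has volume at least $v$ and $z\in D$, there are $z_0\in D$ and $I\in\mathcal I$ with*
$$I_0\subset I\subset\{i:(1-\theta)z+\theta z_0\in C_i\}.$$

Supplementary Algorithm S1 solves one convex problem for each listed set.

### 3.3 Time complexity analysis

Proposition 3.3 moves the minimizer by a fraction $\theta$ toward a point of $D$. This costs $O(n\theta^p)$, which determines the choice of $\theta$.

**Proposition 3.4.** *Let $d\ge1$ and $1\le p\le2$. Algorithm S1 is deterministic and finds an $\epsilon$-minimizer of every problem in $\mathcal F_p(n,\Lambda)$ with*
$$O\big(n^{4d}\,\epsilon^{-(d-1)/(2p)}\log^2(n\Lambda/\epsilon)\big)$$
*oracle calls and operations.*

**Proposition 3.5.** *Let $d\ge2$ and $1\le p\le2$. Let $\epsilon$ be sufficiently small and $n\ge C\log^2(1/\epsilon)$. Suppose that a randomized algorithm makes at most $T$ oracle calls and finds an $\epsilon$-minimizer with probability at least $2/3$ on every problem in $\mathcal F_p(n,1)$. Then*
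$$T\ge c\,\big(\epsilon\log^{2p-2}(1/\epsilon)\big)^{-(d-1)/(2p)}.$$

For $n=\lceil C\log^2(1/\epsilon)\rceil$, the two bounds agree up to powers of $\log(1/\epsilon)$. Hence $(d-1)/(2p)$ is the optimal exponent among all algorithms whose cost is polynomial in $n$. Some restriction on the growth in $n$ is needed here, since trying all $2^n$ index sets has logarithmic cost in $1/\epsilon$.

### 3.4 Hard instances in low-dimensional settings

Put $m=d-1\ge1$, and write $z=(x,y)$ with $x\in\mathbb R^m$. We work on the box $B'=[0,1]^m\times[0,m]$, which becomes $B$ after rescaling $y$. Let
$$u=y-\|x\|^2$$
be the height above the paraboloid. The function $(-u)_+$ is convex, so points below the paraboloid are easy to penalize. The lower bounds rest on the fact that a few truncations can also penalize the points above it.

**Proposition 3.6.** *For every integer $L\ge1$, there is a sum $\Psi_L$ of $6m^2L^2+1$ truncated convex functions such that, on $B'$,*
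$$\Psi_L(x,y)\ge|u|/2\qquad\text{and}\qquad\Psi_L(x,\|x\|^2)\le m4^{-L}.$$
*Each convex function has depth $O(1)$ on $B'$ and is $O(1)$-Lipschitz within distance one of $B'$, uniformly in $L$.*

The construction adapts the classical dyadic sawtooth expansion of $t^2$, which Yarotsky (2017) used for neural networks. A sawtooth with many teeth is far from being a truncated convex function of $t$. Along a parabola, however, one inscribed polygon supplies arbitrarily many teeth. The main work is to keep the sum from falling elsewhere.

For $H>0$ and $s\in\mathbb R$, define
$$A_{H,s}(t)=\sigma(H-\sigma),\qquad\sigma=\operatorname{dist}(t,s+H\mathbb Z).$$
This function is $H$-Lipschitz, increases with $\sigma\in[0,H/2]$, and satisfies
$$H\sigma/2\le A_{H,s}(t)\le H^2/4.\tag{2}$$
Moreover, $\phi_{H,s}(t)=t^2+A_{H,s}(t)$ is the piecewise linear interpolant of $t^2$ at the points $s+H\mathbb Z$. In particular, it is convex.

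### 3.5 Extension to explicitly given functions

The difficulty remains when nothing is hidden behind an oracle.

**Definition 3.7.** A *polygonal hinge* is a function $w\big(\sum_{j=1}^m\phi_{H_j,s_j}(x_j)-y\big)_+$ with rational parameters $w,H_j>0$ and $s_j$.

A polygonal hinge is convex and piecewise linear. It is specified by $2d-1$ numbers, written in binary, and can be evaluated in polynomial time. The strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001) states that there is no $\beta>0$ such that, for every $k$, $k$-SAT on $V$ variables can be solved in time $O(2^{(1-\beta)V})$.

**Proposition 3.8.** *Fix $d\ge2$. Consider computing, to within a given rational $\epsilon$, the minimum over $B'$ of an affine function plus a sum of truncated polygonal hinges. This problem is NP-hard. Under SETH, it cannot be solved in time $(\text{input length})^{O(1)}\epsilon^{-(d-1)/2+\beta}$ for any $\beta>0$. Both statements hold with all depths and Lipschitz constants $O(1)$.*

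As in Liu and Jiang (2019), the reduction has one term for each way of satisfying a clause. To keep the dimension fixed, we store truth values as residues modulo primes, following Stockmeyer and Meyer (1973). Matsui (1996) also encoded binary choices along a parabola, using a growing number of variables.

## 4 Discussion

The $k$-intersecting assumption cannot simply be dropped. Without it, the cost of accuracy changes from polylogarithmic on the line to $\epsilon^{-1/2}$ in the plane, or $\epsilon^{-1/4}$ for smooth functions. Convexity of the summands still helps considerably, since a general Lipschitz function of two variables needs order $\epsilon^{-2}$ calls.

We have not determined the best dependence on $n$. The factor $n^{4d}$ makes our algorithm mainly of theoretical interest, and we report no experiments. For truncated quadratics in the plane, the exact algorithm of Liu and Jiang remains preferable. We also do not know whether $\log^2(1/\epsilon)$ terms are necessary for the lower bound.

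## Supplementary Materials

## S1 Supplementary texts

### S1.1 Known results used in the proofs

**Cutting planes** (Nemirovski and Yudin, 1983). Given a cube $X$ and $\Gamma,\tau>0$, the ellipsoid method chooses points $z_t\in X$ and receives arbitrary vectors $e_t$ of norm at most $\Gamma$. After $O(\log(2+\Gamma\operatorname{diam}(X)/\tau))$ steps,
$$\text{every }z\in X\text{ satisfies }e_t^T(z-z_t)\ge-\tau\text{ for some }t.\tag{S1}$$
This is immediate if some $e_t=0$. Otherwise the final ellipsoid has less volume than the part of $X$ within $\tau/\Gamma$ of $z$, so some point $z'$ of that part was removed by a cut $e_t^T(z'-z_t)>0$. When the $e_t$ are subgradients of a convex function, the best $z_t$ minimizes it over $X$ to within $\tau$.

**Rounding** (Grötschel et al., 1988, Section 4.6). Given a separation oracle for a closed convex $D\subset B$, the shallow-cut ellipsoid method runs for $O(\log(2/v))$ steps. It either shows that $\operatorname{vol}D<v$ or finds an ellipsoid $E\supset D$ with $\operatorname{vol}E\le C\operatorname{vol}D$.

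**Quantitative Helly theorem** (Bárány et al., 1982; Naszódi, 2016). If finitely many convex bodies have an intersection of positive volume, then some $2d$ or fewer of them have an intersection of at most $C$ times that volume.

**Arrangements** (Edelsbrunner et al., 1986). Any $n$ affine functions on $\mathbb R^d$ have $O(n^d)$ sign patterns, which can be listed in $O(n^{d+1})$ operations.

### S1.2 The algorithm of Section 3

**Algorithm S1** (with all $\lambda_i=0$).

1. Set $\eta=\epsilon/(4n)$, $\theta=\eta^{1/p}/\sqrt d$ and $v=(\eta/(\Lambda\sqrt d))^d$.
2. Compute the list $\mathcal I$ of Proposition 3.3 for $C_i=\{z\in B:f_i(z)\le\eta\}$.
3. For each $I\in\mathcal I$, minimize $\sum_{i\in I}f_i$ over $B$ to within $\epsilon/2$.
4. If $p>1$, repeat steps 2 and 3 on each face of $B$ of positive dimension, regarded as a unit cube. Also keep the vertices of $B$.
5. Among the points found, return one with the least value of $F$.

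Subgradients and the facets of $B$ supply the separation oracles in step 2. A zero subgradient at a point with $f_i>\eta$ shows that $C_i$ is empty, and then any halfspace separates.

## S2 Proofs

**Proof of Proposition 3.2.** Put $\tau=\theta/(3n)$. We first find, for any given $z$ and $i$, a vector $a_i$ such that
$$a_i^Tz'\le g_i(z')\ \text{ for all }z',\qquad a_i^Tz\ge g_i(z)-\tau.\tag{S2}$$
Bisection on $[0,\|z\|]$ gives $s\ge g_i(z)-\tau$ such that either $s=0$ or $z/s\notin C_i$. In the first case take $a_i=0$. In the second, separation gives $e\ne0$ with $e^Tz'\le e^Tz/s$ on $C_i$. The right side is positive because $C_i$ contains the unit ball, and $a_i=se/(e^Tz)$ satisfies (S2). Note that (S2) implies $\|a_i\|\le1$.

Let $W$ be a $\sqrt\tau$-net of the sphere of radius two, with $O(\tau^{-(d-1)/2})$ points. For each $w\in W$, run the cutting-plane method on $[-3,3]^d$ with tolerance $\tau$. At $z_t$, compute and record a tuple satisfying (S2). Let $\bar a_t$ be its average, and return $e_t=\bar a_t+z_t-w$. The number and cost of the tuples are as stated.

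Let $G=n^{-1}\sum_ig_i$. Fix $z\ne0$ and a subgradient $a$ of $G$ at $z$. Then $\|a\|\le1$, and $a$ is also a subgradient at every positive multiple of $z$. The claim is homogeneous, so we may rescale $z$ to have $\|z+a\|=2$. Thus $1\le\|z\|\le3$.

Choose $w\in W$ within $\sqrt\tau$ of $z+a$. In the run for $w$, choose $t$ as in (S1), and put $\xi=z-z_t$. By convexity and (S2),
$$G(z)\le G(z_t)+a^T\xi\le\bar a_t^Tz_t+\tau+a^T\xi.$$
Since $a-\bar a_t=(z+a-w)-e_t-\xi$, it follows that
$$G(z)-\bar a_t^Tz\le\tau+(a-\bar a_t)^T\xi\le2\tau+\sqrt\tau\|\xi\|-\|\xi\|^2\le3\tau.$$
For this tuple, the errors $g_i(z)-a_i^Tz$ are nonnegative and sum to at most $3n\tau=\theta\le\theta\|z\|$. ∎

**Proof of Proposition 3.3.** Let $r\in(0,1)$ be a constant chosen below. For every index set $J$ with $|J|\le2d$, apply rounding to $B\cap\bigcap_{i\in J}C_i$. If an ellipsoid is returned, use affine coordinates in which it is the unit ball. For each of the $O(1)$ points $z_0\in r\mathbb Z^d$ in this ball, do the following.

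1. Find $U=\{i:z_0+[-r,r]^d\subset C_i\}$ by testing the vertices of this cube. If $U$ is empty, list the empty set and skip the next two steps.
2. Move the origin to $z_0$ and dilate by $1/r$. Apply Proposition 3.2 to the sets $C_i$, $i\in U$, with accuracy $\theta r/2$.
3. For each tuple, list all sets of the form $\{i\in U:a_i^Tz'\le1-\theta\}$ with $z'\in\mathbb R^d$.

There are $O(n^{2d})$ pairs $(J,z_0)$ and $O(n^d)$ sets per tuple, which gives the stated size and cost.

Now fix $I_0$, $D$ and $z$. By the quantitative Helly theorem, some $J\subset I_0$ yields an ellipsoid that contains $D$ and has volume $O(\operatorname{vol}D)$. In its coordinates, $D$ is a convex subset of the unit ball with volume at least $c$. The inradius of a convex body is at least its volume divided by its surface area, so $D$ contains a ball of radius at least a constant. For a sufficiently small constant $r$, it therefore contains one of the cubes $z_0+[-r,r]^d$.

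For this cube, $z_0\in D$ and $I_0\subset U$. In the coordinates of step 2, we have $\|z\|\le2/r$, and the moved point is $z'=(1-\theta)z$. Some tuple satisfies $0\le g_i(z')-a_i^Tz'\le\theta$ for all $i\in U$. Let $I$ be the set listed for this tuple and $z'$.

If $i\in I_0$, then $a_i^Tz'\le g_i(z')\le1-\theta$, so $i\in I$. If $i\in I$, then $g_i(z')\le1$, so $z'\in C_i$. ∎

**Proof of Proposition 3.4.** Let $z^*$ minimize $F$ over $B$. When $p>1$, we may assume that $z^*$ is an interior point. Otherwise it is a vertex, or the argument below applies to the face containing it in its relative interior.

Put $I_0=\{i:f_i(z^*)\le0\}$ and $S=\sum_{i\in I_0}f_i$. Then $S\ge F$ with equality at $z^*$, so $z^*$ minimizes $S$ over $B$. The set $D=B\cap\bigcap_{i\in I_0}C_i$ contains the copy of $B$ shrunk toward $z^*$ by the factor $\eta/(\Lambda\sqrt d)$. Hence $\operatorname{vol}D\ge v$. Take $z_0$ and $I$ from Proposition 3.3, and put $z'=(1-\theta)z^*+\theta z_0$.

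If $p=1$, then for $i\in I_0$,
$$f_i(z')-f_i(z^*)\le\theta\{f_i(z_0)-f_i(z^*)\}\le\theta(\eta+1)\le2\eta.$$
If $p>1$, then $\nabla S(z^*)=0$, and the Hölder condition gives
$$S(z')-S(z^*)\le|I_0|\,\|z'-z^*\|^p\le|I_0|\eta.$$
In both cases, each $i\in I\setminus I_0$ has $f_i(z')\le\eta$. Therefore
$$\sum_{i\in I}f_i(z')\le F(z^*)+2n\eta=F(z^*)+\epsilon/2.$$
Since $F\le\sum_{i\in I}f_i$, step 3 produces an $\epsilon$-minimizer.

Finally, $n/\theta=O(n^2\epsilon^{-1/p})$, so $N_0=O(n^{4d-1}\epsilon^{-(d-1)/(2p)}\log(n/\epsilon))$. Building the list and solving its convex problems both cost $O(nN_0\log(n\Lambda/\epsilon))$. ∎

**Proof of Proposition 3.6.** Put $M=6mL$, and for $k\ge0$ define
$$\delta_k=2^{-k},\qquad H_k=M\delta_k,\qquad\alpha_k=\frac{\delta_k}2\Big(H_k-\frac{\delta_k}2\Big),$$
$$b_k=\Big(\frac{2M-2}{2M-1}\Big)^k,\qquad\gamma_k=\frac{b_k}{2M-1}.$$
With a constant $\mu$ chosen below, let
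$$\Psi_L=y-\sum_{j=1}^mx_j+\mu+2(-u)_++\sum_{j=1}^m\sum_{k=0}^{L-1}\sum_{l=0}^{M-1}\gamma_k\min\big\{(A_{H_k,l\delta_k}(x_j)-u)_+,\alpha_k\big\}.\tag{S3}$$
The part before the triple sum is one convex function, which we truncate at its maximum on $B'$. Each remaining term is a truncated convex function, because
$$A_{H,s}(x_j)-u=\phi_{H,s}(x_j)+\sum_{i\ne j}x_i^2-y.$$
The bounds on depths and Lipschitz constants follow from $\gamma_k\le1$, $\gamma_kH_k\le1$ and $\gamma_k\alpha_k\le1$.

*On the paraboloid.* Let $\rho_k(t)=\operatorname{dist}(t,\delta_k(\mathbb Z+\tfrac12))$, so that $\rho_{k+1}=|\rho_k-\delta_k/4|$. The $M$ progressions $l\delta_k+H_k\mathbb Z$ partition $\delta_k\mathbb Z$. One of them is at distance $\delta_k/2-\rho_k$ from $t$, and for that one
$$A_{H_k,l\delta_k}(t)=\alpha_k-(M-1)\delta_k\rho_k-\rho_k^2.$$
The others are at distance at least $\delta_k/2$, so their values are at least $\alpha_k$. Using $b_{k+1}=b_k-\gamma_k=2(M-1)\gamma_k$, we obtain
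$$\begin{aligned}b_k\rho_k^2+\gamma_k\sum_l\min\{A_{H_k,l\delta_k}(t),\alpha_k\}&=b_{k+1}(\rho_k^2-\delta_k\rho_k/2)+M\gamma_k\alpha_k\\&=b_{k+1}\rho_{k+1}^2+\nu_k,\end{aligned}$$
where $\nu_k=M\gamma_k\alpha_k-b_{k+1}\delta_k^2/16$ does not depend on $t$.

On $[0,1]$ we have $t^2-t=b_0\rho_0^2-1/4$. Choose $\mu=m(1/4-\sum_{k<L}\nu_k)$. The identity then telescopes to
$$\Psi_L(x,\|x\|^2)=b_L\sum_j\rho_L(x_j)^2\in[0,m4^{-L}].$$

*Below the paraboloid.* Fix $x$, and compare with the value at $u=0$. If $u<0$, the first part of (S3) increases by $u+2|u|=|u|$, and no other term decreases. Thus $\Psi_L\ge|u|$.

*Above the paraboloid.* If $u>0$, the first part increases by $u$. Fix $j$ and $k$. Each of the $M$ minima decreases by at most $\min\{u,\alpha_k\}$, and it decreases only if $A_{H_k,l\delta_k}(x_j)<\alpha_k+u$. By (2), its progression then has a point within $2(\alpha_k+u)/H_k$ of $x_j$. These are distinct points of $\delta_k\mathbb Z$. Since $H_k\delta_k\ge2\alpha_k$, their number is at most
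$$1+\frac{4(\alpha_k+u)}{H_k\delta_k}\le3+\frac{2u}{\alpha_k}.$$
The $M$ minima therefore decrease by at most $(3+2u/\alpha_k)\min\{u,\alpha_k\}\le5u$ in total. The whole triple sum decreases by at most $5mLu/(2M-1)\le u/2$. Hence $\Psi_L\ge u/2$. ∎

**Proof of Proposition 3.5.** We hide a small dip in the valley of $\Psi_L$. We then smooth the instance, a standard step in convex lower bounds (Guzmán and Nemirovski, 2015).

Fix a smooth function $\omega\ge0$ on $\mathbb R^m$ that is supported in the ball of radius $1/4$, has Hessian of norm at most one, and has $\omega(0)=\kappa>0$. Divide $[0,1]^m$ into $N^m$ cubes of side $h=1/N$. For each cube center $q$, let
$$f_q(x,y)=-\tfrac12\big\{u+h^2\omega((x-q)/h)\big\},\qquad F_q=\Psi_L+f_q.$$
The function $f_q$ is convex, and we truncate it at one, which has no effect on $B'$ if $m\le2$. For general $m$, we use the level $m$, which is at least its maximum and does not depend on $q$.

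Put $\Delta=\kappa h^2/4$, and take the least $L\ge1$ with $m4^{-L}\le\Delta$. There are $n_0=O(\log^2N)$ terms. Let $Z_q$ be the set of points of $B'$ whose $x$ lies in the open cube around $q$. Proposition 3.6 gives
$$F_q(q,\|q\|^2)\le-\Delta,\qquad F_q\ge0\ \text{ on }B'\setminus Z_q.$$

Convolve each convex function with a fixed smooth probability kernel, scaled to have support of radius $r=c\Delta/n_0\le h/8$. Keep the truncation levels. Convexity is preserved, and each term changes by $O(r)$. For small $c$, the sum changes by at most $\Delta/4$. Every point outside $Z_q$ is thus still suboptimal by at least $\Delta/2$.

The new gradients are $O(1)$ and the Hessians are $O(1/r)$. Gradients at distance $t$ therefore differ by $O(\min\{1,t/r\})=O((t/r)^{p-1})$. Rescale $B'$ to $B$, and multiply all functions and levels by a small constant times $r^{p-1}$. The resulting problem lies in $\mathcal F_p(n_0,1)$, and its gap is at least
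$$c\,\Delta^pn_0^{1-p}\ge c'N^{-2p}(\log N)^{2-2p}.$$
This exceeds $\epsilon$ for $N=\lfloor c''(\epsilon\log^{2p-2}(1/\epsilon))^{-1/(2p)}\rfloor$ with $c''$ small. Then $n_0\le C\log^2(1/\epsilon)$, and we add zero terms to reach $n$.

Build a reference problem in the same way with the dip omitted. Outside $Z_q$, its oracle answers agree with those of problem $q$. Fix the algorithm's random choices and run it on the reference problem. Its queries and output meet at most $T+1$ of the disjoint sets $Z_q$. For every other $q$, the run on problem $q$ is identical and fails. Averaging over $q$ and the random choices gives $2/3\le(T+1)/N^m$, as required. ∎

**Proof of Proposition 3.8.** Fix $k$, and take a $k$-SAT formula with $V$ variables and $J\ge1$ distinct nonempty clauses. We may assume that $V$ is large.

*Encoding assignments.* Divide the variables into $m$ groups of size at most $\lceil V/m\rceil$. Divide each group into as few blocks of size at most $\ell=\lceil2\log_2V\rceil$ as possible. Give each block its own prime in $(2^\ell,2^{\ell+1})$. There are enough such primes by the prime number theorem, and they can be found in polynomial time.

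A vector $t\in\mathbb Z^m$ *encodes* an assignment to a block in group $j$ if $t_j$ is congruent, modulo the block's prime, to that assignment read in binary. Let $P$ be the largest product of the primes of one group. Then
$$P\le2^{(\ell+1)(V/(m\ell)+2)}=2^{V/m+o(V)}.$$
By the Chinese remainder theorem, every full assignment is encoded by some $t\in\{0,\dots,P-1\}^m$.

*Encoding clauses.* Consider all pairs consisting of a clause and an assignment, to the blocks it touches, that satisfies it. There are $R=V^{O(k)}$ such pairs. The vectors encoding a given pair form a product $\prod_j(r_j+Q_j\mathbb Z)$. Here $Q_j\in[1,P]$ is the product of the touched primes in group $j$.

Put $\alpha=1/(4P^2)$ and $w=1/(2R)$. For each pair, form the truncated polygonal hinge
$$w\min\Big\{\Big(\sum_jA_{Q_j/P,\,r_j/P}(x_j)-u\Big)_+,\alpha\Big\},$$
and let $G$ be the sum of these terms.

Suppose that $u=0$. A term vanishes if $Px$ encodes its pair. Conversely, if a term is less than $w\alpha$, then (2) shows that $\|Px-t\|_\infty<1/2$ for some $t$ encoding its pair. This $t$ is determined by $x$. Thus at most one term per clause is less than $w\alpha$, and all such terms agree with a single assignment.

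Put $\Delta=w\alpha$ and $G_0=(R-J)\Delta$. We have shown that the minimum of $G(x,\|x\|^2)$ over $[0,1]^m$ equals $G_0$ if the formula is satisfiable, and is at least $G_0+\Delta$ otherwise.

*Restricting to the paraboloid.* The function $G$ is $\tfrac12$-Lipschitz in $y$. By Proposition 3.6,
$$\Psi_L(x,y)+G(x,y)\ge G(x,\|x\|^2)\qquad\text{on }B'.$$
At $u=0$, the two sides differ by at most $m4^{-L}$. Choose $L=O(V)$ so that this is at most $\Delta/4$.

In (S3), write each hinge in terms of $\phi$, and replace every remaining square $x_i^2$ by $\phi_{h,0}(x_i)$. The hinge weights in (S3) sum to at most $mL+2$. By (2), the replacement increases $\Psi_L$ by an amount between zero and $(mL+2)mh^2/4$. This is at most $\Delta/4$ for some $h=2^{-O(V)}$.

The objective now has the required form, with the untruncated hinge given a constant level above its maximum. Its depths and Lipschitz constants are $O(1)$, and its rational parameters are computed in time $V^{O(k)}$. Its minimum is at most $G_0+\Delta/2$ if the formula is satisfiable, and at least $G_0+\Delta$ otherwise. Accuracy $\epsilon=\Delta/8$ distinguishes these cases. Taking $k=3$ proves NP-hardness.

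Finally, $1/\epsilon=64RP^2\le2^{2V/m+o(V)}$. We may assume $\beta<m/2$. An algorithm with the stated running time would then solve $k$-SAT in time $2^{(1-2\beta/m)V+o(V)}$ for every fixed $k$, contradicting SETH. ∎
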